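\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\St}{{\rm St}(n,p)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
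\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeros}{\mathbf{0}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}

\title{Stability of Damped Dynamical Systems on the Stiefel Manifold
Proved by Using Angular Momenta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We give a short proof of the stability theorem of Gulliksson, Oleynik,
\"Ogren and Bakhshandeh-Chamazkoti for the eigenvalue problem with damped
constraints. Two matrix identities turn the system into scalar damped
oscillators with a small remainder. It follows that every minimizer is stable
and that every trajectory starting near it converges exponentially to a
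minimizer. Neither a spectral gap nor equal stiffness of the constraints is
needed.\\
\textbf{Keywords}: Asymptotic stability; Damped constraints; Angular momentum;
Eigenvalue problem; Stiefel manifold.

\section{Introduction}

We study the damped dynamical system proposed in \cite{GOOB} for minimizing a
function over the orthonormal matrices. Its Lagrange parameters are chosen so
that each constraint moves as a damped oscillator, see also
\cite{Baumgarte,OG}. The main result of that paper,
\cite[Theorem~8.1]{GOOB}, asserts asymptotic stability for the linear
eigenvalue problem when all the oscillators have the same stiffness.

The argument given there, which is the only one we know of, differentiates a
Sylvester equation, expands the result in Kronecker products and estimates a
Rayleigh quotient. It ends with the statement that a Jacobian has non-negative
eigenvalues. Since zero eigenvalues occur, this does not yet decide the
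stability of the nonlinear system.

Here we follow the angular momenta of the system instead, so that the Lagrange
parameters never have to be differentiated. The complete nonlinear proof is
Lemma~\ref{lem} and Theorem~\ref{thm:main}, and its tools are the product rule
and Gronwall's inequality. The remaining parts are not needed for that proof:
Section~\ref{sec:jac} reads off all eigenvalues of the Jacobian, and
Section~\ref{sec:proc} treats the companion theorem for the Procrustes problem.

\section{The Damped Dynamical System}

Let $1\le p\le n$ and let $F:\R^{n\times p}\to\R$ be smooth, with gradient
$\bG$. We minimize $F$ on the Stiefel manifold $\St$, the zero set of
\[
\bC=\tfrac12(\bX^\top\bX-\bI).
\]
Matrices carry the Frobenius inner product and norm, $\sym$ and $\skw$ denote
the symmetric and skew-symmetric parts, $[\cdot,\cdot]$ is the commutator, and
$\odot$ is the elementwise product. Fix $\eta>0$ and a symmetric $p\times p$
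matrix $\bK$ with positive elements. The Lagrange formulation of \cite{GOOB}
is the following system for $\bz=(\bX,\bV)$:
\begin{gather}
\dot\bX=\bV,\qquad \dot\bV=-\eta\bV-\bS,\qquad \bS=\bG+\bX\bM,\label{dyn}\\
\bX^\top\bX\bM+\bM\bX^\top\bX
=2\bK\odot\bC+2\bV^\top\bV-\bG^\top\bX-\bX^\top\bG.\label{syl}
\end{gather}
The stability theorems in \cite{GOOB} concern the special case $\bK_{ij}=\nu$.

We work on the open set where $\bX$ has rank $p$. There $\bX^\top\bX$ is
positive definite, so \eqref{syl} has a unique solution $\bM$, which is
symmetric and smooth in $\bz$. In terms of $\bS$, equation \eqref{syl} says that
\begin{equation}\label{symS}
\sym(\bX^\top\bS)=\bK\odot\bC+\bV^\top\bV.
\end{equation}
Hence $\bV=\bS=\bzeros$ forces $\bC=\bzeros$. Conversely, if $\bC=\bzeros$ and
$\bG+\bX\bM=\bzeros$ for some symmetric $\bM$, then this $\bM$ solves
\eqref{syl} with $\bV=\bzeros$. The equilibria are therefore the pairs
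$(\bX,\bzeros)$ with $\bX$ a critical point of $F$ on $\St$.

\section{The Linear Eigenvalue Problem}
\label{sec:eig}

Let $\bA$ be any symmetric $n\times n$ matrix, with eigenvalues
$\lambda_1\le\dots\le\lambda_n$, and take
\[
F(\bX)=\tfrac12\tr(\bX^\top\bA\bX),\qquad \bG=\bA\bX.
\]
The critical points are given by $\bA\bX=-\bX\bM$, so they are the orthonormal
bases of the $p$-dimensional invariant subspaces. At such a point, $2F$ is the
sum of the eigenvalues belonging to the subspace. Thus $F$ has finitely many
critical values, and the minimizers are the critical points belonging to
$\lambda_1,\dots,\lambda_p$.

Fix a minimizer $\hat\bX$ and put $\hat\bz=(\hat\bX,\bzeros)$,
$\hat\bM=\bM(\hat\bz)$. An orthogonal change of basis in $\R^n$ preserves the
form of \eqref{dyn}--\eqref{syl}, with the same $\bK$, so we may assume
\[
\bA=\diag(\lambda_1,\dots,\lambda_n)
=\begin{pmatrix}\bLambda_1&\bzeros\\ \bzeros&\bLambda_2\end{pmatrix},\qquad
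\hat\bX=\begin{pmatrix}\bQ\\ \bzeros\end{pmatrix},
\]
where $\bLambda_1$ and $\bQ$ are $p\times p$ and $\bQ$ is orthogonal. On an
$n\times p$ matrix, the subscripts $1$ and $2$ denote the first $p$ and the
last $n-p$ rows. We collect the eigenvalue differences in the $(n-p)\times p$
matrix
\[
\bD_{ji}=\lambda_{p+j}-\lambda_i\ge0.
\]

\section{Asymptotic Stability}
\label{sec:def}

\begin{definition}[Asymptotic Stability]
A compact set $\mathcal E$ of equilibria is \emph{stable} if, for each
neighborhood of $\mathcal E$, all solutions starting close enough to
$\mathcal E$ remain in that neighborhood for $t\ge0$. It is
\emph{asymptotically stable} if, in addition, all solutions starting close
enough to $\mathcal E$ approach $\mathcal E$ as $t\to\infty$.
\end{definition}

For a single point this is \cite[Definition~6.1]{GOOB}. Sets cannot be avoided
in the eigenvalue problem. If $p\ge2$, then $\hat\bX\mathbf R$ is a minimizer
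for every rotation $\mathbf R$, so there are other equilibria arbitrarily close
to $\hat\bz$, and these do not converge to $\hat\bz$. The same happens if $p=1$
and $\lambda_1$ is multiple. Read as attraction to one prescribed point,
\cite[Theorem~8.1]{GOOB} can therefore hold only if $p=1$ and $\lambda_1$ is
simple. We prove it in that sense in this case. In all cases we prove that each
minimizer is stable and that each nearby trajectory converges to one nearby
minimizer, a property known as semistability, see \cite{BB}.

\section{A First-order System for the Angular Momenta}

In the setting of Section~\ref{sec:eig}, define
\[
\bW=\bX^\top\bV,\qquad \bP=\bX_2\bX_1^\top,\qquad
\bN=\bV_2\bX_1^\top-\bX_2\bV_1^\top.
\]
These variables are borrowed from mechanics. On the manifold and without
damping, \eqref{dyn} is the Neumann system on $\St$. Its two angular momenta
are $2\skw\bW$ and $\bV\bX^\top-\bX\bV^\top$, and $\bN$ is a block of the
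second. It is known that the second momentum and $\bX\bX^\top$ then obey
equations free of Lagrange parameters, see \cite[Sections~2 and~5]{FJ}. The
next lemma is a version with damping that holds off the manifold.

\begin{lemma}\label{lem}
Every solution of \eqref{dyn}--\eqref{syl} with $\bG=\bA\bX$ satisfies
\begin{equation}\label{osc}
\begin{aligned}
\dot\bC&=\sym\bW, &\qquad \dot\bW&=-\eta\bW-\bK\odot\bC-[\bC,\bM],\\
\dot\bP&=\bN+2\bX_2\bV_1^\top, &\qquad \dot\bN&=-\eta\bN-\bD\odot\bP.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The skew part of $\bX^\top\bS=\bX^\top\bA\bX+(\bI+2\bC)\bM$ is $[\bC,\bM]$, and
its symmetric part is \eqref{symS}. Also $\bS_k=\bLambda_k\bX_k+\bX_k\bM$ for
$k=1,2$, with $\bM$ symmetric. Hence
\begin{align}
\bX^\top\bS&=\bK\odot\bC+\bV^\top\bV+[\bC,\bM],\label{id1}\\
\bS_2\bX_1^\top-\bX_2\bS_1^\top&=\bLambda_2\bP-\bP\bLambda_1=\bD\odot\bP.
\label{id2}
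\end{align}
The product rule gives the equations for $\dot\bC$ and $\dot\bP$, as well as
\[
\dot\bW=\bV^\top\bV-\eta\bW-\bX^\top\bS,\qquad
\dot\bN=-\eta\bN-(\bS_2\bX_1^\top-\bX_2\bS_1^\top).
\]
Now insert \eqref{id1} and \eqref{id2}.
\end{proof}

\section{Stability for the Eigenvalue Problem}

\subsection{Convergence of the Trajectories}

Let $\alpha_*>0$ be the smallest nonzero number among the elements of $\bK$
and $\bD$, and put
\[
\gamma_*=\frac\eta2-\Re\sqrt{\frac{\eta^2}4-\alpha_*}\ \in\ (0,\eta/2].
\]
For $\alpha\ge\alpha_*$, both roots of $\beta^2+\eta\beta+\alpha=0$ have real
part at most $-\gamma_*$. The last two steps of the proof below follow a
classical pattern: the estimate is the one behind the Lyapunov--Malkin theorem,
and for stability obtained from the length of trajectories see \cite{BB}.

\begin{theorem}\label{thm:main}
Consider \eqref{dyn}--\eqref{syl} with $\bG=\bA\bX$. Let $\hat\bX$ be a
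minimizer and $0<\gamma<\gamma_*$. There are $\delta,c>0$ such that every
solution with $d=\|\bz(0)-\hat\bz\|<\delta$ exists for all $t\ge0$ and
satisfies
\begin{equation}\label{est}
\|\bz(t)-\hat\bz\|\le c\,d,\qquad
\|\bz(t)-(\bX_\infty,\bzeros)\|\le c\,d\,e^{-\gamma t}
\end{equation}
for some minimizer $\bX_\infty$. In particular, every minimizing equilibrium
is stable, and the set of all of them is asymptotically stable. The point
$\hat\bz$ itself is asymptotically stable if and only if $p=1$ and $\lambda_1$
is simple.
\end{theorem}

\begin{proof}
Let $\bw$ consist of $\bC$, $\bW$, $\bN$ and those elements $\bP_{ji}$ for
which $\bD_{ji}>0$. The other elements of $\bP$ do not contribute to
$\bD\odot\bP$. The vector $\bw$ is a polynomial function of $\bz$ that vanishes
at $\hat\bz$. By Lemma~\ref{lem},
\[
\dot\bw=\bL\bw+\br,
\]
where the constant linear map $\bL$ is obtained by replacing $\bM$ with
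$\hat\bM$ and dropping $2\bX_2\bV_1^\top$ in \eqref{osc}. The remainder satisfies
\begin{equation}\label{rem}
\|\br\|\le2\|\bM-\hat\bM\|\,\|\bC\|+2\|\bX_2\|\,\|\bV\|.
\end{equation}

\emph{The linear part decays.} In the system $\dot\bw=\bL\bw$, each of the
pairs $(\bC_{ij},(\sym\bW)_{ij})$ and $(\bP_{ji},\bN_{ji})$ is an oscillator
$\ddot y+\eta\dot y+\alpha y=0$, with $\alpha=\bK_{ij}$ and $\alpha=\bD_{ji}>0$,
respectively. The remaining variables are $\skw\bW$ and the $\bN_{ji}$ with
$\bD_{ji}=0$. They obey $\dot y=-\eta y$, except that $\skw\bW$ is also driven
by the skew matrix $-[\bC,\hat\bM]$. Thus $\bL$ is block triangular, and its
eigenvalues have real part at most $-\gamma_*$. Choose $\epsilon>0$ with
$\gamma+\epsilon<\gamma_*$, and $\kappa$ with
$\|e^{t\bL}\|\le\kappa e^{-(\gamma+\epsilon)t}$ for $t\ge0$.

\emph{The remainder is small.} At $\bX=\hat\bX$, the linear map
$\bV\mapsto(\bW,\bN)$ is the isometry
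$\bV\mapsto(\bQ^\top\bV_1,\bV_2\bQ^\top)$. By continuity and \eqref{rem}, there
is a closed ball $\mathcal B$ about $\hat\bz$ on which $\bX$ has rank $p$ and
\[
\|\bV\|\le2\|\bw\|,\qquad \|\br\|\le(\epsilon/\kappa)\|\bw\|.
\]
As long as the solution stays in $\mathcal B$, variation of constants shows
that $u(t)=e^{(\gamma+\epsilon)t}\|\bw(t)\|$ satisfies
$u(t)\le\kappa u(0)+\epsilon\int_0^tu(s)\,ds$. Gronwall's inequality gives
$u(t)\le\kappa u(0)e^{\epsilon t}$, and hence
\begin{equation}\label{vel}
\|\bV(t)\|\le2\kappa\|\bw(0)\|e^{-\gamma t}\le c_1d\,e^{-\gamma t},
\end{equation}
with $c_1$ independent of the solution.

\emph{The trajectory is short.} Integrating \eqref{vel} over $[0,t]$ gives
$\|\bz(t)-\hat\bz\|\le cd$ with $c=1+c_1+c_1/\gamma$. If $c\delta$ is less than
the radius of $\mathcal B$, the solution never reaches the boundary of
$\mathcal B$, so it exists and satisfies \eqref{vel} for all $t\ge0$.
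Integrating over $[t,\infty)$ now gives a limit $\bX_\infty$ and the second
estimate in \eqref{est}. The limit of a trajectory is an equilibrium, so
$\bX_\infty$ is a critical point within $c\delta$ of $\hat\bX$. There are only
finitely many critical values, so $F(\bX_\infty)=F(\hat\bX)$ if $\delta$ is
small enough.

Applying \eqref{est} at every minimizer gives the statement about the set. If
$p=1$ and $\lambda_1$ is simple, the only minimizers are $\pm\hat\bX$, so
$\bX_\infty=\hat\bX$ for small $\delta$. The converse was shown in
Section~\ref{sec:def}.
\end{proof}

\subsection{Eigenvalues of the Jacobian}
\label{sec:jac}

The analysis in \cite{GOOB} is aimed at the Jacobian $\bJ$ of
$\bX\mapsto\bS(\bX,\bzeros)$ at $\hat\bX$. We did not need this matrix, but our
two identities determine it.

\begin{theorem}
The eigenvalues of $\bJ$ are the numbers $\bK_{ij}$ for $i\le j$, the numbers
$\lambda_j-\lambda_i$ for $i\le p<j$, and a further $p(p-1)/2$ zeros. In
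particular, they are all non-negative.
\end{theorem}

\begin{proof}
Give $\bZ\in\R^{n\times p}$ the coordinates $\bY=\bQ^\top\bZ_1$ and
$\bH=\bZ_2\bQ^\top$. At $\hat\bX$, the matrices $\bS$, $\bC$ and $\bX_2$
vanish, and the derivatives of $\bC$ and $\bP$ in the direction $\bZ$ are
$\sym\bY$ and $\bH$. Differentiating \eqref{id1} and \eqref{id2} with
$\bV=\bzeros$ gives the coordinates of $\bJ\bZ$,
\[
\bQ^\top(\bJ\bZ)_1=\bK\odot\sym\bY+[\sym\bY,\hat\bM],\qquad
(\bJ\bZ)_2\bQ^\top=\bD\odot\bH.
\]
The commutator is skew, so $\bJ$ is triangular in $(\sym\bY,\skw\bY,\bH)$, with
the stated diagonal.
\end{proof}

This confirms the sign found in \cite{GOOB}, but corrects the value
$\min\{\nu+2\lambda_1,\lambda_{p+1}-\lambda_p\}$ given there for the smallest
eigenvalue.

\section{Stability for the Procrustes Problem}
\label{sec:proc}

Now let $F(\bX)=\frac12\|\bA\bX-\bB\|^2$ with $\bA\in\R^{m\times n}$ and
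$\bB\in\R^{m\times p}$. Asymptotic stability is stated for this case, with the
proof omitted, in \cite[Theorem~10.1]{GOOB}.

At a local minimizer $\hat\bX$, the eigenvalues of $\bJ$ are again
non-negative. Indeed, differentiating \eqref{symS} gives
$\sym(\hat\bX^\top\bJ\bZ)=\bK\odot\sym(\hat\bX^\top\bZ)$. So $\bJ$ preserves
the tangent space $\{\bZ:\sym(\hat\bX^\top\bZ)=\bzeros\}$ and has the
eigenvalues $\bK_{ij}$ on the quotient. Tangent vectors are orthogonal to
$\hat\bX$ times any symmetric matrix, so for tangent $\bZ,\bZ'$ we have
$\langle\bZ',\bJ\bZ\rangle=\langle\bZ',\bA^\top\bA\bZ+\bZ\hat\bM\rangle$. This
is the Hessian of the Lagrange function, which is symmetric and positive
semidefinite on the tangent space at a local minimizer.

For the nonlinear system we use the energy, and treat the constraint error as
an integrable perturbation. A similar estimate appears for the landing flow
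with momentum, see \cite[Appendix~A.13]{AP}. We also use the fact that a
polynomial has finitely many critical values on a nonsingular real algebraic
set such as $\St$, see \cite[Corollary~2.8]{Milnor}.

\begin{theorem}
Let $\mathcal Z\subset\St$ be compact and nonempty. Assume that $F=F_0$ on
$\mathcal Z$ and that $F>F_0$ at all other points of $\St$ in some neighborhood
of $\mathcal Z$. Then $\mathcal E=\mathcal Z\times\{\bzeros\}$ is
asymptotically stable for \eqref{dyn}--\eqref{syl}. This applies to every
strict local minimizer and to the set of global minimizers.
\end{theorem}

\begin{proof}
Put $E=\frac12\|\bV\|^2+F(\bX)-F_0$. From \eqref{dyn}, \eqref{symS} and
$\dot\bC=\sym(\bX^\top\bV)$ we get
\[
\ddot\bC+\eta\dot\bC+\bK\odot\bC=\bzeros,\qquad
\dot E=-\eta\|\bV\|^2-\langle\dot\bC,\bM\rangle.
\]
By the first equation, $q=\|\bC\|+\|\dot\bC\|$ satisfies
$q(t)\le c_1q(0)e^{-at}$ for some $a,c_1>0$.

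Let $\mathcal U$ be any compact neighborhood of $\mathcal E$ so small that on
it $\bX$ has rank $p$, $\bX$ lies in the neighborhood from the hypothesis, and
$F$ takes no critical value other than $F_0$. All equilibria in $\mathcal U$
then lie in $\mathcal E$. Moreover, $\max\{E,\|\bC\|\}$ is positive on
$\mathcal U\setminus\mathcal E$, hence at least some $b>0$ on
$\partial\mathcal U$. Since $\bM$ is bounded on $\mathcal U$, there is a
constant $c_2$ such that, as long as a solution stays in $\mathcal U$,
\[
E(t)+\eta\int_0^t\|\bV\|^2\,ds\le E(0)+c_2q(0).
\]
Both $E$ and $q$ vanish on $\mathcal E$. A solution starting close enough to
$\mathcal E$ therefore keeps $\max\{E,\|\bC\|\}<b$ and never leaves
$\mathcal U$, which proves stability.

As $E$ is bounded on $\mathcal U$, such a solution also has
$\int_0^\infty\|\bV\|^2\,ds<\infty$. Suppose that $\bz(t_k)\to\bz_*$ with
$t_k\to\infty$. Then $\int_{t_k}^{t_k+1}\|\bV\|^2\,ds\to0$, so by continuous
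dependence on initial values the solution starting at $\bz_*$ has
$\bV=\bzeros$ on $[0,1]$. Thus every limit point is an equilibrium in
$\mathcal U$, and $\bz(t)$ approaches $\mathcal E$.
\end{proof}

A local minimizer that is not strict is a limit of other local minimizers, and
so it cannot attract a neighborhood. The theorem thus covers every local
minimizer at which pointwise asymptotic stability is possible.

\section{Summary and Outlook}

The identities \eqref{id1} and \eqref{id2} reduce the Lagrange formulation of
the eigenvalue problem to damped oscillators. One application of Gronwall's
inequality then gives stability and exponential convergence. The argument
allows multiple eigenvalues, and it covers the general matrix $\bK$ that was
left open in \cite{GOOB}.

All the results are local and concern continuous time. For a Procrustes problem
with non-isolated minimizers we have shown convergence to the minimizing set,
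and we make no claim about convergence to a single point. The projected
gradient formulation of \cite{GOOB} is a different system and has not been
considered.

\end{document}
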